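# A sharp limit on feedback in weighted distance sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csató (2015) proposed that an accessibility index should reward closeness to accessible nodes. We determine how far this idea can be taken by weighted distance sums, for positive distances satisfying the triangle inequality. Suppose that the weight of a destination falls at least as fast as the power $-p$ of its own index value. For any number $n\ge3$ of nodes, this is compatible with dominance preservation if and only if $p\le1$.

The limit is attained by the doubly stochastic scaling of the distance matrix. We prove that this parameter-free index is positively responsive to distances on every network. Three axioms determine its ranking on Euclidean networks without three collinear nodes. Without the triangle inequality, they are incompatible for seven nodes. The index can reverse the order of two distance sums only if their ratio is at most 3, and no smaller constant works for all $n$.

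**JEL classification number:** D85

**AMS classification number:** 15B51, 91D30

## 1 Introduction

Subsection 1.1 states the problem, Subsection 1.2 reviews earlier work, and Subsection 1.3 summarizes the results.

### 1.1 Motivation

Distance sum treats all destinations alike. Csató (2015) argues that, if two nodes have equal distance sums, the one lying nearer to well-placed nodes should be preferred. His *generalized distance sum* implements this principle through a parameter $\alpha$.

His Theorem 2 on dominance preservation assumes, among other things, that $\alpha$ is below the ratio of the smallest to the largest distance sum. This ratio can be arbitrarily close to $1/(n-1)$, so no positive $\alpha$ meets the assumption on all networks. He also leaves open when his index is positively responsive to distances.

Such restrictions may come from the particular formula, or they may be a price of the principle itself. We therefore ask how strongly the accessibility of other nodes can count if the axioms are required on every network.

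### 1.2 Some related methods and results

Scaling a matrix to doubly stochastic form is classical (Sinkhorn and Knopp, 1967); Idel (2016) surveys the subject. The closest work to our construction is Bozzo and Franceschet (2016), who measure bargaining power in a weighted graph by the equation $y_i=\sum_j a_{ij}/y_j$. Our extremal index is their measure applied to a distance matrix. Martínez-Rico and Prieto-Martínez (2026) also mention the balancing of distance matrices, in connection with urban centrality. Existence and uniqueness for matrices with zero diagonal are known (see Landa et al., 2021). We claim no novelty for the equation or its solvability.

Monotonicity often fails for recursive measures on symmetric data, since a change in a link affects both endpoints. Eigenvector centrality, Katz's index and PageRank are not rank monotone under the addition of an undirected edge (Boldi et al., 2023), although they are so for at least one of its endpoints (Boldi et al., 2026). Positive responsiveness is the analogous requirement, for both endpoints, when one distance changes. We know of no earlier proof of it for the doubly stochastic scaling of a metric.

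### 1.3 Aims and tools

Consider indices of the form $f_i=\sum_k d_{ik}w_k$, where the positive weights may depend on the network in any way. Such an index has *feedback of order $p$* if a node whose index value is $r\ge1$ times smaller than that of another receives at least $r^p$ times its weight. For positive metric distances and $n\ge3$, we prove the following.

1. No index with feedback of order $p>1$ preserves dominance (Theorem 1). Neither anonymity nor continuity is assumed.
2. Every order $0<p\le1$ is achieved by an anonymous, homogeneous index that preserves flatness and dominance and is positively responsive to distances (Proposition 3 and Theorem 2).
3. For $p=1$, three ordinal axioms determine the ranking on a class containing all Euclidean networks without three collinear nodes (Theorem 3).
4. For $p=1$, the worst-case disagreement with distance sum, over all $n$, is a factor of exactly 3 (Theorem 4).

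The main tool is a maximum principle that relies on the triangle inequality (Lemma 1). We also express Csató's principle as an ordinal axiom. Our indices satisfy it, generalized distance sum violates it for $n\ge6$, and for $n\ge4$ no anonymous, positively responsive index satisfies it with a fixed premium.

Section 2 contains the model and the negative results. Section 3 studies the index that attains the limit. Section 4 concludes.

## 2 Limits of rewarding closeness to accessible nodes

This section recalls the axioms, then bounds the strength of the principle in an ordinal and in a cardinal form.

### 2.1 The model

Let $N=\{1,\dots,n\}$ with $n\ge3$.

**Definition 1.** *Network*: A *dissimilarity matrix* is a symmetric $n\times n$ matrix $D$ with zero diagonal and positive off-diagonal entries. It is a *network* if $d_{ab}\le d_{ac}+d_{cb}$ for all distinct $a,b,c$, and a *strict* network if all these inequalities are strict.

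An *accessibility index* $f$ assigns a vector $f(D)\in\mathbb R^n$ to every network. Smaller values are better. *Distance sum* is $d_i^\Sigma=\sum_k d_{ik}$, and $D$ is *flat* if all distance sums are equal.

**Notation 1.** $\mathbf e$ is the vector of ones, $\mathbf e_i$ is the $i$th unit vector, $I$ is the identity matrix, and $J=\mathbf e\mathbf e^\top$.

**Definition 2.** The following axioms are due to Csató (2015). Nodes $i,j,k$ are distinct.

- *Anonymity* (ANO): relabelling the nodes permutes the index values accordingly.
- *Homogeneity* (HOM): $D$ and $\beta D$ have the same ranking for all $\beta>0$.
- *Flatness preservation* (FP): all nodes of a flat network are tied.
- *Dominance preservation* (DP): if $d_{ik}\le d_{jk}$ for all $k\ne i,j$, with at least one strict inequality, then $f_i(D)<f_j(D)$.
- *Positive responsiveness to distances* (PRD): if $f_i(D)\le f_j(D)$ and the network $D'$ is obtained by increasing $d_{jk}=d_{kj}$ alone, then $f_i(D')<f_j(D')$.

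Generalized distance sum $\mathbf x=\mathbf x(\alpha)$ solves
$$x_a=d_a^\Sigma+\alpha\sum_b d_{ab}\left(\frac{x_a}{d_b^\Sigma}-\frac{x_b}{d_a^\Sigma}\right)\qquad(a\in N).\tag{1}$$
Csató writes this as $(I+\alpha A)\mathbf x=\mathbf d^\Sigma$ and works in the range $0<\alpha<-1/\lambda_{\min}(A)$. Since $A$ has real eigenvalues, is singular and has trace $-n$, this range lies within $(0,1-1/n)$. He calls $\alpha$ *reasonable* if it is smaller than both $d^\Sigma_{(1)}/d^\Sigma_{(n)}$ and $d^\Sigma_{(2)}/\max_a x_a$, where $d^\Sigma_{(1)}\le\dots\le d^\Sigma_{(n)}$ are the ordered distance sums.

### 2.2 An ordinal limit

**Definition 3.** *Preference for accessible nodes with premium $\lambda\ge1$* ($\mathrm{PAN}_\lambda$): Let $i,j,k,\ell$ be distinct nodes such that $d_{ib}=d_{jb}$ for all other nodes $b$, and
$$0<d_{i\ell}-d_{j\ell}\le\lambda\,(d_{jk}-d_{ik}).$$
Then $f_k(D)<f_\ell(D)$ implies $f_i(D)<f_j(D)$.

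In words, one unit of distance saved towards the better node outweighs $\lambda$ units lost towards the worse one. We write PAN for $\mathrm{PAN}_1$.

**Proposition 1.** *If $n\ge4$ and $\lambda>1$, no index satisfies ANO, PRD and $\mathrm{PAN}_\lambda$.*

*Proof.* Let $d_{13}=d_{24}=4/5$ and $d_{14}=d_{23}=6/5$, and let all other distances be 1. The permutation $(1\,2)(3\,4)$ preserves the network, so $f_1=f_2$ and $f_3=f_4$.

Increase $d_{14}$ by $\min\{1/5,\,2(\lambda-1)/5\}$. The result is a network. PRD, applied at both endpoints, gives $f_2<f_1$ and $f_3<f_4$ in it. But then $\mathrm{PAN}_\lambda$ gives $f_1<f_2$. ∎

Generalized distance sum does not reach even $\lambda=1$.

**Proposition 2.** *Let $n\ge6$ and $0<\alpha<1-1/n$. There is a network for which $\alpha$ is reasonable and $\mathbf x(\alpha)$ violates PAN.*

*Proof.* Put $\mathbf a=\mathbf e_1-\mathbf e_2$, $\mathbf b=\mathbf e_3-\mathbf e_4$, $\mathbf c=\mathbf e_5-\mathbf e_6$, and
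$$D=J-I-\varepsilon\left(\mathbf{ab}^\top+\mathbf{ba}^\top+\mathbf{bc}^\top+\mathbf{cb}^\top\right),\qquad L=I-\frac{D}{n-1}.$$
All distance sums equal $n-1$, so $A=-L$. Fix $\varepsilon>0$ so small that $D$ is a strict network and $I-\alpha L$ is positive definite. This is possible because the largest eigenvalue of $L$ is $n/(n-1)$ at $\varepsilon=0$.

We have $(n-1)L\mathbf a=n\mathbf a+2\varepsilon\mathbf b$ and $(n-1)L\mathbf b=n\mathbf b+2\varepsilon(\mathbf a+\mathbf c)$. Hence
$$(I-\alpha L)\mathbf a,\qquad(I+\alpha L)\mathbf a,\qquad(I+\alpha L)\mathbf b$$
are linearly independent. Choose $\boldsymbol\zeta$ whose inner products with them are $0,1,-1$. Then $\boldsymbol\theta=(I-\alpha L)\boldsymbol\zeta$ and $\boldsymbol\xi=(I+\alpha L)\boldsymbol\zeta$ satisfy $\theta_1=\theta_2$, $\xi_1>\xi_2$ and $\xi_3<\xi_4$.

Solve $((n-2)I+J)\mathbf r=\boldsymbol\theta$, which gives $r_1=r_2$. Add $\tau(r_a+r_b)$ to each $d_{ab}$ with $a\ne b$. The derivative of $\mathbf d^\Sigma$ in $\tau$ is $\boldsymbol\theta$. At $\tau=0$ we have $\mathbf x=(n-1)\mathbf e$, and differentiating (1) there gives
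$$\dot{\mathbf x}=\boldsymbol\theta+\alpha L(\dot{\mathbf x}+\boldsymbol\theta).$$
Its unique solution is $\dot{\mathbf x}=\boldsymbol\xi$.

For small $\tau>0$ we thus obtain a network with $x_3<x_4$ and $x_1>x_2$. In it, $d_{14}-d_{24}=d_{23}-d_{13}=2\varepsilon$ and $d_{1b}=d_{2b}$ for $b\ge5$, so PAN fails. Both ratios defining reasonableness tend to $1>\alpha$ as $\tau\to0$. ∎

### 2.3 A cardinal limit

Proposition 1 suggests that the premium should depend on how much better one destination is than the other.

**Definition 4.** *Feedback of order $p>0$*: For every network $D$ there is a positive vector $\mathbf w$ such that, writing $f=f(D)$,
$$f=D\mathbf w\qquad\text{and}\qquad f_k\le f_\ell\ \Longrightarrow\ \frac{w_k}{w_\ell}\ge\left(\frac{f_\ell}{f_k}\right)^p.\tag{2}$$

**Theorem 1.** *Let $n\ge3$ and $p>1$. No index with feedback of order $p$ satisfies DP. More precisely, for all sufficiently large $R$, every such index violates DP on the network $d_{ab}=R^a+R^b$ $(a\ne b)$.*

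*Proof.* These are the distances between the leaves of a weighted star, so they form a network. For $R>1$, DP requires $f_1<\dots<f_n$. Suppose that this and (2) hold along a sequence $R\to\infty$.

Put $m_{ab}=d_{ab}w_aw_b$ and $\pi_a=\sum_bm_{ab}=w_af_a$. By (2), $w_1>\dots>w_n$ and
$$\frac{\pi_b}{\pi_a}\le\left(\frac{f_a}{f_b}\right)^{p-1}<1\qquad(a<b).\tag{3}$$

We first show that $\pi_3/\pi_1$ stays away from zero. Since $d_{2b}>d_{1b}$ for $b\ge3$, condition (2) and Bernoulli's inequality give
$$f_2-f_1>d_{12}(w_1-w_2)\ge d_{12}w_2\left[\left(\frac{f_2}{f_1}\right)^p-1\right]\ge p\,\frac{d_{12}w_2}{f_1}\,(f_2-f_1).$$
Thus $m_{12}/\pi_1=d_{12}w_2/f_1<1/p$, and
$$\left(1-\frac1p\right)\pi_1<\sum_{b\ge3}m_{1b}\le(n-2)\pi_3.$$

Pass to a subsequence along which each $\pi_a/\pi_1$ converges to some $\rho_a$. Then $1=\rho_1\ge\dots\ge\rho_n$ and $\rho_3>0$. Let $c\ge3$ be the largest index with $\rho_c>0$. By (3), $f_c/f_1$ is bounded.

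For $a,b<c$ we have $d_{ab}\le2d_{1c}/R$, so
$$\frac{m_{ab}}{\pi_1}\le\frac{d_{ab}w_1}{f_1}\le\frac2R\cdot\frac{d_{1c}w_1}{f_1}\le\frac2R\cdot\frac{f_c}{f_1}\longrightarrow0.$$
On the other hand, the symmetry of $(m_{ab})$ implies
$$\sum_{a<c}\pi_a\le\sum_{a,b<c}m_{ab}+\sum_{b\ge c}\pi_b.$$
Dividing by $\pi_1$ and taking limits yields $1+\rho_2\le\rho_c\le1$. This contradicts $\rho_2>0$. ∎

## 3 The extremal measure: balanced distance sum

We now show that one index attains both limits, $\lambda=1$ and $p=1$, while satisfying every axiom of Definition 2.

### 3.1 Definition and basic properties

**Definition 5.** *Feedback distance sum*: For $0<p\le1$, $\mathbf y(p)$ is the positive solution of
$$y_a=\sum_b\frac{d_{ab}}{y_b^{\,p}}\qquad(a\in N).\tag{4}$$
The index $\mathbf y(1)$ is called *balanced distance sum*.

**Notation 2.** In this section, $w_a=y_a^{-p}$, $m_{ab}=d_{ab}w_aw_b$ and $\pi_a=\sum_bm_{ab}=y_a^{1-p}$. We put $M=(m_{ab})$, and $P$ is the row-stochastic matrix with $P_{ab}=m_{ab}/\pi_a=d_{ab}w_b/y_a$. For $p=1$, $M$ is doubly stochastic.

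**Proposition 3.** *Let $0<p\le1$.*

1. *For every dissimilarity matrix $D$, equation (4) has a unique positive solution, which depends smoothly on $D$.*
2. *$\mathbf y(p)$ has feedback of order $p$ and satisfies ANO, HOM and FP.*
3. *$\mathbf y(p)$ satisfies DP and PAN.*

*Proof.* 1. We adapt the standard convex potential of matrix scaling (see Idel, 2016). Let
$$\Phi(\mathbf z)=\sum_{a<b}d_{ab}e^{z_a+z_b}+\sum_a\Psi(z_a),\qquad\Psi(z)=-\int_0^ze^{(1-1/p)s}\,ds.$$
The function $\Psi$ is convex, so $\Psi(z)\ge-z$. Since $n\ge3$, the linear map $\mathbf z\mapsto(z_a+z_b)_{a<b}$ is injective. Hence $\Phi$ has a positive definite Hessian, and
$$\Phi(\mathbf z)\ge\sum_{a<b}\left(d_{ab}e^{z_a+z_b}-\frac{z_a+z_b}{n-1}\right)\to\infty\quad\text{as }\|\mathbf z\|\to\infty.$$
So $\Phi$ has exactly one critical point. Under the substitution $e^{z_a}=y_a^{-p}$, the equation $\nabla\Phi=0$ becomes (4). Smoothness follows from the implicit function theorem.

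2\. Condition (2) holds with equality, and uniqueness gives ANO. Replacing $D$ by $\beta D$ multiplies the solution by $\beta^{1/(1+p)}$. If every distance sum equals $s$, the solution is $s^{1/(1+p)}\mathbf e$.

3\. Fix $i\ne j$, and put $S_i=\sum_{b\ne i,j}d_{ib}w_b$ and $S_j=\sum_{b\ne i,j}d_{jb}w_b$. Then $\pi_i-\pi_j=w_iS_i-w_jS_j$. If $y_i\ge y_j$, then $\pi_i\ge\pi_j$ and $w_i\le w_j$, whence $S_i\ge S_j$. Therefore $S_i<S_j$ implies $y_i<y_j$.

Under the hypothesis of DP, $S_i<S_j$ is immediate. Under that of PAN we have $w_k>w_\ell$, so
$$S_j-S_i=(d_{jk}-d_{ik})w_k-(d_{i\ell}-d_{j\ell})w_\ell>0.\qquad∎$$

### 3.2 Connection to positive responsiveness

An increase in $d_{jk}$ changes all weights, and this indirect effect could favour $j$ over $i$. It suffices to control the effect when $i$ and $j$ are tied.

Let $D$ be a dissimilarity matrix with $y_i=y_j$, so that $w_i=w_j$ and $\pi_i=\pi_j$. The symmetric matrix $Q=\operatorname{diag}(\boldsymbol\pi)+pM$ is positive definite, because
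$$\mathbf v^\top Q\mathbf v=(1-p)\sum_a\pi_av_a^2+p\sum_{a<b}m_{ab}(v_a+v_b)^2.$$
Define $\boldsymbol\psi=\pi_jQ^{-1}(\mathbf e_j-\mathbf e_i)$. Equivalently,
$$\boldsymbol\psi+pP\boldsymbol\psi=\mathbf e_j-\mathbf e_i.\tag{5}$$

For $k\ne i,j$, let $\delta_a$ be the derivative of $\log y_a$ with respect to $d_{jk}=d_{kj}$. Differentiating (4) and multiplying row $a$ by $w_a$ gives $Q\boldsymbol\delta=w_jw_k(\mathbf e_j+\mathbf e_k)$. By the symmetry of $Q$,
$$\frac{\partial}{\partial d_{jk}}\log\frac{y_j}{y_i}=\frac{w_k}{y_j}\,(\psi_j+\psi_k).\tag{6}$$

**Lemma 1.** *Let $0<p\le1$ and let $D$ be a network with $y_i=y_j$. Then $\psi_j=\max_a\psi_a$, and $\psi_j+\psi_k>0$ for all $k\ne i,j$.*

*Proof.* Put $U=\max_a\psi_a$. We have $U>0$, since $U\le0$ and (5) would give $\psi_j\ge1$. Also $\pi_j(\psi_j-\psi_i)=\boldsymbol\psi^\top Q\boldsymbol\psi>0$, so $\psi_i<U$. As $P_{ai}>0$ for $a\ne i$, equation (5) yields
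$$\psi_k>-pU\quad(k\ne i,j),\qquad\psi_j>1-pU,\qquad\psi_i\ge-1-pU.\tag{7}$$
The second assertion of the lemma therefore follows from the first.

Suppose, for a contradiction, that $\psi_u=U$ for some $u\ne i,j$. Define
$$\boldsymbol\phi=U\mathbf e+p\boldsymbol\psi,\qquad\eta=-\phi_i,\qquad\sigma=U-\psi_j\ge0.$$
By (7) and $p\le1$,
$$\phi_b\ge0\quad(b\ne i,j),\qquad\eta\le p<\phi_j.\tag{8}$$

Let $F_a=\sum_bd_{ab}w_b\phi_b=y_a(P\boldsymbol\phi)_a$. Equation (5) gives $P\boldsymbol\phi=U\mathbf e-\boldsymbol\psi+\mathbf e_j-\mathbf e_i$. Moreover, no coordinate of $\boldsymbol\phi$ exceeds $(1+p)U$. Hence
$$F_u=0,\qquad F_j=y_j(1+\sigma),\qquad F_i\le y_j(1+p)U.$$
Write $r=d_{ui}$ and $s=d_{uj}$. Since $w_i=w_j$, the equation $F_u=0$ reads
$$w_j(r\eta-s\phi_j)=\sum_{b\ne i,j}d_{ub}w_b\phi_b\ge0.\tag{9}$$
In particular, $\eta>0$ and $r\ge r\eta\ge s\phi_j$. We now estimate $rF_j-sF_i$ in two ways.

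*Lower estimate.* Using $\phi_j>p$ and $\phi_j+p\sigma=(1+p)U$, we get
$$rF_j\ge sy_j\phi_j(1+\sigma)\ge sy_j(\phi_j+p\sigma)=sy_j(1+p)U\ge sF_i.$$

*Upper estimate.* For every $b$, the triangle inequality gives
$$rd_{jb}-sd_{ib}\le r(s+d_{ub})-s(r-d_{ub})=(r+s)d_{ub}.$$
Multiply by $w_b\phi_b\ge0$, sum over $b\ne i,j$, and apply (9). The remaining terms $b=i,j$ contribute exactly $-w_jd_{ij}(r\eta+s\phi_j)$ to $rF_j-sF_i$. Since $d_{ij}\ge r-s$,
$$\begin{aligned}rF_j-sF_i&\le w_j\left[(r+s)(r\eta-s\phi_j)-(r-s)(r\eta+s\phi_j)\right]\\&=2w_jrs\,(\eta-\phi_j).\end{aligned}$$
This is negative by (8), contradicting the lower estimate. ∎

**Theorem 2.** *For all $n\ge3$ and $0<p\le1$, feedback distance sum $\mathbf y(p)$ satisfies PRD.*

*Proof.* Let $D$ and $D'$ be as in PRD. Each $D_\tau=(1-\tau)D+\tau D'$ with $0\le\tau\le1$ is a network. The function $g(\tau)=\log\left(y_j(D_\tau)/y_i(D_\tau)\right)$ is smooth, and $g(0)\ge0$.

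By (6) and Lemma 1, $g'>0$ at every zero of $g$. Thus $g$ is positive immediately to the right of 0. At a first zero in $(0,1]$ its derivative would be nonpositive, which is impossible. Hence $g(1)>0$. ∎

Theorems 1 and 2 and Proposition 3 together locate the limit.

**Corollary 1.** *For $n\ge3$ and $p>0$, the following are equivalent:*

1. *some index with feedback of order $p$ satisfies DP;*
2. *some index with feedback of order $p$ satisfies ANO, HOM, FP, DP, PRD and PAN;*
3. *$p\le1$.*

### 3.3 A characterization

From now on $\mathbf y=\mathbf y(1)$. This endpoint of the family can be described without reference to weights.

**Notation 3.** For a positive vector $\mathbf t$, $D^{\mathbf t}$ is the matrix with entries $d_{ab}/(t_at_b)$. In particular, $D^{\mathbf y}=M$ is flat.

**Definition 6.** *Independence of node scales* (INS): If $D$ and $D^{\mathbf t}$ are networks and $t_i=t_j$, then $f_i(D)\le f_j(D)$ if and only if $f_i(D^{\mathbf t})\le f_j(D^{\mathbf t})$.

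For instance, a proportional surcharge on all trips to and from a third node does not affect the comparison of $i$ and $j$. Distance sum satisfies FP and PRD, while Csató's distance product $\prod_{k\ne i}d_{ik}$ satisfies INS and PRD. Balanced distance sum combines the three properties.

**Theorem 3.** *Balanced distance sum satisfies FP, PRD and INS. Any index satisfying these axioms ranks the nodes of $D$ as $\mathbf y$ does, provided that $D$ and $D^{\mathbf y}$ are strict networks. This proviso holds for distinct points of a Euclidean space, no three of which are collinear.*

*Proof.* Substitution in (4) shows that $y_a(D^{\mathbf t})=y_a(D)/t_a$, which gives INS. FP and PRD were proved above.

Let $f$ satisfy the axioms. As in Csató's argument for distance sum, we connect $D$ to a network where the ranking is forced. The matrix $D^{\mathbf t}$ is a strict network exactly when
$$d_{ab}t_c<d_{ac}t_b+d_{bc}t_a\qquad\text{for all distinct }a,b,c.\tag{10}$$
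These conditions are linear in $\mathbf t$, so they hold on the segment $\mathbf t(\tau)=(1-\tau)\mathbf y+\tau\mathbf e$, $0\le\tau\le1$.

By INS, the comparison of $i$ and $j$ in a network $D^{\mathbf t}$ depends only on $t_i/t_j$. By FP, they are tied in $D^{\mathbf y}$. Thus $y_i=y_j$ implies $f_i(D)=f_j(D)$.

Suppose that $y_i<y_j$. The ratio $\kappa(\tau)=t_i(\tau)/t_j(\tau)$ increases strictly from $y_i/y_j$ to 1. By compactness, there is $\theta_0>1$ such that each $D^{\mathbf t(\tau)}$ remains a network when its distances are multiplied by arbitrary factors in $[1/\theta_0,\theta_0]$. Choose $0=\tau_0<\dots<\tau_q=1$ with $\kappa(\tau_{l+1})/\kappa(\tau_l)\le\theta_0^2$ for every $l<q$.

Fix $l$ and put $\theta=\sqrt{\kappa(\tau_{l+1})/\kappa(\tau_l)}>1$. Starting from $D^{\mathbf t(\tau_l)}$, multiply the distances from $j$ to the nodes $k\ne i,j$ by $\theta$, and divide those from $i$ by $\theta$, one distance at a time. Each step turns $f_i\le f_j$ into $f_i<f_j$. For an increase, this is PRD. For a decrease, it is the contrapositive of PRD applied to the reverse change.

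The resulting network is $D^{\mathbf t'}$ with $t'_i/t'_j=\kappa(\tau_{l+1})$. By INS, it compares $i$ and $j$ as $D^{\mathbf t(\tau_{l+1})}$ does. Induction on $l$ gives $f_i(D)<f_j(D)$.

Finally, a Euclidean network without three collinear nodes is strict, and it obeys Ptolemy's inequality $d_{ab}d_{cv}\le d_{ac}d_{bv}+d_{bc}d_{av}$. For distinct $a,b,c$, this inequality is strict at $v=c$. Dividing by $y_v$ and summing over $v$ gives (10) with $\mathbf t=\mathbf y$. ∎

The triangle inequality is needed for these axioms to be consistent.

**Proposition 4.** *Let $n=7$, and extend the axioms to all dissimilarity matrices. Then no index satisfies FP, PRD and INS.*

*Proof.* On this domain, the uniqueness argument of Theorem 3 needs no proviso. It is therefore enough to show that $\mathbf y$ violates PRD.

Let $C$ be the adjacency matrix of the disjoint cycles $(1,2,3)$ and $(4,5,6,7)$, and put $D=15C+J-I$. Every row sum is 36, so $\mathbf y=6\mathbf e$ and $P=D/36$. The vector
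$$\mathbf v=(70,-21,-21,-124,84,-72,84)^\top$$
has coordinate sum zero and satisfies
$$(36I+D)\mathbf v=(35I+15C)\mathbf v=1820\,(\mathbf e_1-\mathbf e_4).$$
For $j=1$ and $i=4$, the solution of (5) is thus a positive multiple of $\mathbf v$. Since $v_1+v_6=-2$, formula (6) shows that a small increase in $d_{16}$ leads to $y_1<y_4$. PRD requires the opposite. ∎

### 3.4 Deviation from distance sum

Csató asks whether feedback within the reasonable range can change the ranking significantly. For the extremal index, the corresponding question has an exact answer.

**Theorem 4.** *In every network, $y_j\le y_i$ implies*
$$d_j^\Sigma\le d_i^\Sigma+2\min_ad_a^\Sigma\le3d_i^\Sigma.$$
*For every $K<3$, some network has nodes with $y_j<y_i$ and $d_j^\Sigma>Kd_i^\Sigma$.*

The constant 3 also occurs in metric voting, where Gkatzelis et al. (2020) obtain it from a matching. Here $M$ plays a similar role.

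*Proof.* Put $h_b=d_{jb}-d_{ib}$ and $h_b^+=\max\{h_b,0\}$. Then $\sum_bw_bh_b=y_j-y_i\le0$ and $|h_b-h_c|\le2d_{bc}$. We claim that, for all $b$ and $c$,
$$d_{bc}\,(2d_{bc}-h_b-h_c)\ge-\left(h_bh_c^++h_ch_b^+\right).\tag{11}$$
By symmetry, assume $h_b\ge h_c$. The number $G=2d_{bc}-h_b-h_c$ is at least $-2h_c$. There are three cases.

- If $h_b\le0$, then $G\ge0$ and the right side of (11) is zero.
- If $h_c\le0<h_b$, then $d_{bc}\ge h_b/2$, so $d_{bc}G\ge-h_bh_c$.
- If $h_c>0$, only $G<0$ needs checking. Then $d_{bc}<h_b$, so $d_{bc}G\ge-2h_bh_c$.

Multiply (11) by $w_bw_c$ and sum over all $b,c$. As $M$ is doubly stochastic,
$$\sum_{b,c}m_{bc}d_{bc}-\sum_bh_b\ge-\Big(\sum_bw_bh_b\Big)\Big(\sum_cw_ch_c^+\Big)\ge0.$$
Consequently, for every node $a$,
$$d_j^\Sigma-d_i^\Sigma=\sum_bh_b\le\sum_{b,c}m_{bc}d_{bc}\le\sum_{b,c}m_{bc}(d_{ab}+d_{ac})=2d_a^\Sigma.$$

For sharpness, take a set $S$ of $q+2$ nodes, a set $T$ of $q\ge1$ nodes, and one further node $j$. Let $0<\varepsilon\le\gamma<1$. Distances are $\varepsilon$ within $S$ and within $T$, and 1 between $S$ and $T$. Node $j$ is at distance $\gamma$ from $S$ and $1+\gamma$ from $T$. This is a network.

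Double stochasticity gives $\sum_{a,b\in S}m_{ab}\ge(q+2)-(q+1)=1$. The nodes of $S$ have a common weight $w_S$ by ANO, so $w_S\to\infty$ as $\varepsilon\to0$. Every other weight is at most $1/(\gamma w_S)$ and tends to zero. For $i\in T$, it follows that
$$\frac{y_j}{y_i}\to\gamma<1,\qquad\frac{d_j^\Sigma}{d_i^\Sigma}\to\frac{(1+2\gamma)q+2\gamma}{q+3+\gamma}.$$
The last ratio exceeds $K$ when $q$ is large and $\gamma$ is close to 1. ∎

## 4 Concluding remarks

Closeness to accessible nodes can be rewarded without a parameter tuned to the network. Among weighted distance sums, dominance preservation allows feedback of order one and no more. At this limit, positive responsiveness still holds on every network with positive metric distances.

Theorem 1 concerns indices with the representation (2). It does not bound the parameter of generalized distance sum, and Theorem 2 does not settle positive responsiveness for that index.

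Two questions remain open. One is whether a natural further axiom extends Theorem 3 to all networks. The other is the sharp counterpart of the constant 3 for $0<p<1$.
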